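# THIN PLATE AND MATÉRN SMOOTHING SPLINES: THE EXACT BOUNDARY BIAS

Claude

*Autonomous unpublished manuscript*

> The leading term of the integrated squared bias is determined for thin plate and Matérn smoothing splines of any real order $s>d/2$, on a bounded domain in $\mathbb R^d$ that is convex or has a $C^1$ boundary. The regression function must be sufficiently smooth, and the design must follow a continuous positive density down to the scale of the bandwidth. Unless a hidden boundary condition holds, the leading term is $\lambda^{1+1/(2s)}/\{2s\sin(\pi/2s)\}$ times an integral over the boundary. The constants in the degenerate cases are also found, and at half-integer orders one of these cases has a logarithmic factor. The derivation combines difference quotients with one-sided filters.

*Key words and phrases.* Smoothing spline, thin plate spline, kernel ridge regression, boundary effect, Wiener–Hopf factorization.

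## 1. Introduction and summary

This paper concerns the bias of spline smoothers near the boundary of a region. Suppose that $y_i=f(t_i)+\varepsilon_i$, $i=1,\dots,n$. The $t_i$ lie in the closure of a bounded domain $\Omega\subset\mathbb R^d$, and the errors are uncorrelated with mean zero and variance $\sigma^2>0$. For real $s>d/2$ and $c\ge0$, the smoothing spline $g_n$ minimizes

$$\frac1n\sum_{i=1}^n\{y_i-g(t_i)\}^2+\lambda J(g),\qquad J(g)=(2\pi)^{-d}\int_{\xi\ne0}(c^2+|\xi|^2)^s|\hat g(\xi)|^2\,d\xi, \tag{1.1}$$

over a space $\mathcal H$. If $c>0$, then $\mathcal H=H^s(\mathbb R^d)$ and $g_n$ is the kernel ridge estimate with a Matérn kernel. If $c=0$, then $\mathcal H$ is the space of Duchon (1977), consisting of the tempered distributions with $J(g)<\infty$ whose derivatives of order $\lceil s\rceil$ have locally integrable Fourier transforms. In that case $g_n$ is a thin plate spline, and for $d=1$, $s=2$ it is the cubic smoothing spline. We write $b=Eg_n-f$ for the bias.

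Rice and Rosenblatt (1983) treated the cubic spline with equally spaced data on $[0,1]$. For $f\in C^4$, $\lambda\to0$ and $\lambda^3n^8\to\infty$, their Theorem 2 gives the leading term of $\int b^2$ as

$$2^{-3/2}\{f''(0)^2+f''(1)^2\}\lambda^{5/4},\quad\text{or, if this vanishes,}\quad 3\cdot2^{-3/2}\{f'''(0)^2+f'''(1)^2\}\lambda^{7/4}. \tag{1.2}$$

We obtain the corresponding formulas in every dimension, for every real order, and for scattered designs. The results are stated here, illustrated in Section 2, and derived in Sections 3–5.

The following assumptions hold throughout. The domain $\Omega$ is convex or has a $C^1$ boundary. The parameter $\lambda=\lambda(n)$ is nonrandom and tends to zero, and $h=\lambda^{1/(2s)}$. There is a continuous positive density $p$ on $\bar\Omega$ such that

$$\sup_Q\Big|\frac1n\#\{i:t_i\in Q\}-\int_{Q\cap\Omega}p\Big|=o(h^d), \tag{1.3}$$

where $Q$ ranges over half-open axis-parallel cubes of side at most $h$. For $t_i=i/n$ this says that $nh\to\infty$. For independent points with density $p$, Bernstein's inequality shows that it holds almost surely if $nh^d/\log n\to\infty$. Expectations are then conditional on the design.

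The variance does not feel the boundary to first order. The following consequence of Weyl's law is recorded for comparison.

**THEOREM 1.** *We have*

$$\int_\Omega p\operatorname{Var}g_n\sim\frac{\sigma^2V_s}{n\lambda^{d/(2s)}},\qquad V_s=(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{(1+|\xi|^{2s})^2}\int_\Omega p^{d/(2s)}.$$

The bias depends on the *minimal extension* $f^*$, the element of $\mathcal H$ that minimizes $J$ among those equal to $f$ on $\Omega$. For an integer $k\ge0$ consider the condition

$$f\in H^{s+k+1}(\Omega),\qquad f^*\in H^{s+k}_{\rm loc}(\mathbb R^d). \tag{$A_k$}$$

For $k=0$ the second requirement is automatic. Call a boundary point *regular* if it has a unique inner unit normal $\nu$. Only the edges and corners of a convex domain fail to be regular. Let $\delta_vg=g(\cdot+v)-g$, and let $\|\cdot\|_j$ be the norm of $H^j(\mathbb R^d)$.

**PROPOSITION 1.** *Under $(A_k)$ there is a finite measure $\kappa_k$, carried by the regular points of $\partial\Omega$, such that*

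$$\lim_{t\downarrow0}t^{-1}\|\delta_{tv}(\zeta f^*)\|_{s+k}^2=\int\zeta^2|v\cdot\nu|\,d\kappa_k \tag{1.4}$$

*for all real $\zeta\in C_c^\infty(\mathbb R^d)$ and all $v\in\mathbb R^d$. It vanishes if and only if $f^*\in H^{s+k+1}_{\rm loc}$.*

For integer $s$ and piecewise smooth $f^*$, the density of $\kappa_k$ is the squared jump of $\partial_\nu^{s+k}f^*$ across the boundary (see Section 2). Our main result is the following.

**THEOREM 2.** *Let $0\le k<s-\frac12$ and assume $(A_k)$. For every continuous $\omega$ on $\bar\Omega$,*

$$\lambda^{-1-(2k+1)/(2s)}\int_\Omega\omega\,b^2\ \longrightarrow\ C_{s,k}\int_{\partial\Omega}\omega\,p^{-1-(2k+1)/(2s)}\,d\kappa_k,$$

*where*

$$C_{s,k}=\frac{2k+1}{2s\,\sin\{(2k+1)\pi/2s\}}\prod_{j=1}^k\cot^2\frac{j\pi}{2s}. \tag{1.5}$$

*In particular, for every $f\in H^{s+1}(\Omega)$,*

$$\int_\Omega b^2=\frac1{2s\sin(\pi/2s)}\int_{\partial\Omega}\Big(\frac\lambda p\Big)^{1+1/(2s)}d\kappa_0+o(\lambda^{1+1/(2s)}).$$

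**THEOREM 3.** (i) *If $k=s-\frac12$ is an integer and $(A_k)$ holds, then for every continuous $\omega$,*

$$\frac1{\lambda^2\log(1/\lambda)}\int_\Omega\omega\,b^2\ \longrightarrow\ \frac1{2\pi s}\int_{\partial\Omega}\omega\,p^{-2}\,d\kappa_k.$$

(ii) *If $f^*\in H^{2s}_{\rm loc}$, then $b/\lambda\to-p^{-1}(c^2-\Delta)^sf^*$ in $L^2(\Omega)$.*

These cases exhaust $C^\infty(\bar\Omega)$. Either there is a first $k\le s-\frac12$ with $\kappa_k\neq0$, or $(A_k)$ holds for some $k>s-\frac12$. In the latter event (3.8) below shows that $f^*\in H^{2s}_{\rm loc}$.

When $\kappa_0\ne0$, put $B_s=C_{s,0}\int p^{-1/(2s)}d\kappa_0$. Theorems 1 and 2 give

$$\int_\Omega p\,E(g_n-f)^2\sim B_s\lambda^{1+1/(2s)}+\sigma^2V_s\,n^{-1}\lambda^{-d/(2s)}.$$

The right side is least at $\lambda=[d\sigma^2V_s/\{(2s+1)B_sn\}]^{2s/(2s+d+1)}$. This value depends on $f$ only through the boundary measure.

Much is known in one dimension for integer $s$. Utreras (1988b) related rates of convergence to the natural boundary conditions. Equivalent kernels that account for the endpoints were studied by Messer and Goldstein (1993), Nychka (1995), and Eggermont and LaRiccia (2006).

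In several dimensions the results known to us concern orders of magnitude. Cox (1984) and Utreras (1988a) obtained rates for multivariate smoothing splines. For interpolation of integer order, Johnson (2004) and Löhndorf and Melenk (2017) showed that half an order is gained from the regularity of $f^*$. For general kernels, faster rates are usually derived from source conditions, up to the saturation level studied by Li, Zhang and Lin (2023). Karvonen, Santin and Wenzel (2025) discuss the boundary conditions hidden in such assumptions. Sanz-Alonso (2026) determines the Matérn risk up to constant factors on the torus, where there is no boundary. To our knowledge, Theorems 2 and 3(i) are the first exact formulas for the boundary bias when $d\ge2$ or $s$ is not an integer. Theorem 3(ii) is the familiar saturated case.

Several ideas in the derivation are borrowed. Boundary layers for equations with a small parameter on smooth domains were constructed by Wiener–Hopf factorization in Eskin (1981); see also Ramm and Shifrin (1995). Inward translations were used to prove Besov regularity by Savaré (1998) and by Borthagaray and Nochetto (2023). The limit (1.4) is akin to the boundary term in the identity of Ros-Oton and Serra (2014), and Lemma 3 computes a semiclassical form of the defect measures of Gérard (1991). For integer $s$, the number $2sC_{s,k}/(2k+1)$ is the square of the sharp constant that Kalyabin (2004) found in an inequality for derivatives on the half-line.

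We do not treat general Lipschitz domains, derivatives of $g_n$, or deconvolution.

## 2. Examples

Let $s$ be an integer, let $\partial\Omega$ be smooth, and assume $(A_k)$ with $f^*$ of class $C^{s+k+1}$ up to the boundary from each side. The derivatives of order $s+k$ of $\delta_{tv}(\zeta f^*)$ are $O(t)$ except between $\partial\Omega$ and its translate. That layer has volume element $t|v\cdot\nu|\,dS$ to first order. Hence

$$d\kappa_k=[\partial_\nu^{s+k}f^*]^2\,dS,$$

where the brackets denote the jump.

For $\Omega=(0,1)$ and $c=0$, the extension continues $f$ by its Taylor polynomials of degree $s-1$. Thus $\kappa_k$ has masses $f^{(s+k)}(0)^2$ and $f^{(s+k)}(1)^2$. Since $C_{2,0}=2^{-3/2}$ and $C_{2,1}=3\cdot2^{-3/2}$, we recover (1.2) for $t_i=i/n$ whenever $\lambda n^4\to\infty$. The exponent 4 cannot be improved. Indeed $Eg_n$ is affine on $[0,1/n]$, so $\int b^2$ is at least of order $n^{-5}$ if $f''(0)\ne0$. The formula therefore fails when $\lambda n^4\to0$.

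In higher dimensions one cannot simply replace $f''$ by $\partial_\nu^2f$. Take the usual thin plate spline ($d=s=2$, $c=0$) on the unit disc, with $p=1/\pi$ and a smooth radial function $f=F(|x|)$. Outside the disc $f^*=F(1)+F'(1)\log|x|$, so

$$\int_\Omega b^2=2^{-1/2}\pi\,\{F''(1)+F'(1)\}^2(\pi\lambda)^{5/4}+o(\lambda^{5/4}).$$

Finally, $\kappa_0\neq0$ is the typical case for every $s$ and every domain considered here. Let $f$ be a nonzero constant if $c>0$, or a polynomial of degree exactly $\lceil s\rceil$ if $c=0$. Suppose that $\kappa_0=0$. By Section 3, $g=\partial_jf^*-\partial_jf$ then lies in $\mathcal H$, vanishes on $\Omega$, and has $(c^2-\Delta)^sg$ supported in $\bar\Omega$. Relation (3.2) gives $J(g)=0$, so $g=0$. This makes $f^*$ equal to the polynomial $f$ everywhere, although that polynomial is not in $\mathcal H$. The functions with $\kappa_0=0$ therefore form a proper linear subspace of $H^{s+1}(\Omega)$.

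## 3. The boundary measure

In this section we prove Proposition 1 and find the effect of Fourier multipliers on $f^*$.

Write $\hat g(\xi)=\int e^{-ix\cdot\xi}g(x)\,dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $P=(1-\Delta)^s$. The norms of $L^2(\mathbb R^d)$ and $L^2(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\Omega$, and $m(D)$ is the multiplier with symbol $m$. Fix a smooth, radial, nonincreasing $\beta$ equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Fix also $\chi\in C_c^\infty$ equal to 1 near $\bar\Omega$.

For $g\in\mathcal H$ let $\Lambda g\in L^2$ have transform $(c^2+|\xi|^2)^{s/2}\hat g$ on $\xi\ne0$, and put $Lg=(c^2-\Delta)^{s/2}\Lambda g$. This is the meaning of $(c^2-\Delta)^sg$ above. With the norm $\{J(g)+\|g\|_\Omega^2\}^{1/2}$, $\mathcal H$ is a Hilbert space continuously embedded in the tempered distributions (Duchon, 1977). For $\zeta\in C_c^\infty$ and real $j\ge0$,

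$$\|\zeta g\|_{s+j}+\|\zeta Lg-P(\zeta g)\|_{j+1-s}\le C(\|\Lambda g\|_j+\|g\|_\Omega). \tag{3.1}$$

To see this, split off $\beta(D)g$, whose derivatives on compact sets are bounded by the norm of $g$. The remainder has $H^{s+j}$ norm at most $C\|\Lambda g\|_j$, and $L-P$ and $[P,\zeta]$ act on it with order at most $2s-1$.

Call a compact set $V$ of vectors *inward on* an open set $U$ if there is a $t_0>0$ such that $x+tv\in\Omega$ for all $x\in\bar\Omega\cap U$, $v\in V$ and $0<t<t_0$. Our domains have three elementary properties:

- Every point has a neighborhood on which some ball is inward.
- If $x$ is regular, each compact subset of $\{v:v\cdot\nu(x)>0\}$ is inward on some neighborhood of $x$.
- The normal $\nu$ is continuous on the set of regular points.

Let $\mu\in H^{-s}$ be supported in $\bar\Omega$, and let $w\in H^s$ vanish on $\Omega$. If $v$ is inward on a neighborhood of $\operatorname{supp}\mu$, then $w(\cdot+tv)$ vanishes near that support for small $t>0$. Hence

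$$\langle\mu,w(\cdot+tv)\rangle=0,\qquad\langle\mu,w\rangle=0. \tag{3.2}$$

The second relation follows on letting $t\to0$, and a partition of unity extends it to every such $\mu$.

By a *pair* we mean real, compactly supported $w$ and $\mu$ as above for which $G=\mu-Pw\in H^{1-s}$. We put $u=P^{1/2}w$. For a real test function $\zeta$, $(\zeta w,\zeta\mu)$ is again a pair, and $P^{1/2}(\zeta w)-\zeta u\in H^1$. A pair is *local* if both supports lie in an open set on which some ball $V$ is inward. Every pair is a finite sum of local pairs.

**LEMMA 1.** *For any pair, $\|\delta_vu\|^2\le C|v|$. There is a finite $\mathbb R^d$-valued measure $K$ on $\partial\Omega$ such that, as $t\downarrow0$,*

$$\mathfrak m_t^v:=t^{-1}(\delta_{tv}u)^2\,dx\ \longrightarrow\ v\cdot K$$

*vaguely on each open set on which $v$ is inward. Moreover, $K=0$ if and only if $u\in H^1$.*

Take first a local pair, and let $\tau(t)=\sup_{|v|\le t}\|\delta_vu\|$. If $v$ is a small positive multiple of an inward vector, (3.2) gives

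$$\|\delta_vu\|^2=-2\langle Pw,\delta_vw\rangle=2\langle G,\delta_vw\rangle=2\langle G,v\cdot\nabla w\rangle+O\{|v|\tau(|v|)\}. \tag{3.3}$$

The last step uses $\delta_vw-v\cdot\nabla w=\int_0^1v\cdot\nabla\delta_{tv}w\,dt$ in $H^{s-1}$. Any $v$ is a difference of two vectors of length $O(|v|)$ in the cone generated by $V$. Therefore $\tau(t)^2\le Ct$, and the error in (3.3) is $O(|v|^{3/2})$. If $\langle G,\nabla w\rangle=0$, the same argument gives $\tau(t)^2\le Ct\tau(t)$, so that $u\in H^1$.

For a general pair the bound follows by summation. Suppose that $v$ is inward on a small open set $U$, and apply (3.3) to $(\zeta w,\zeta\mu)$ with $\zeta\in C_c^\infty(U)$. Since $P^{1/2}\delta_{tv}(\zeta w)-\zeta\delta_{tv}u=O(t)$ in $L^2$,

$$\int\zeta^2\,d\mathfrak m_t^v\ \longrightarrow\ 2v\cdot\langle\zeta\mu-P(\zeta w),\nabla(\zeta w)\rangle.$$

The measures have bounded mass, and each test function is a difference of two squares. So they converge on $U$, and the limit is linear in $v$. The inward vectors span $\mathbb R^d$, so this defines $K$, consistently on overlaps. Away from $\partial\Omega$ both $v$ and $-v$ are inward, and positivity forces $K=0$ there. If $K=0$ everywhere, each local piece of $u$ lies in $H^1$ by the preceding paragraph. The converse is immediate, and the lemma is proved.

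Averaging the bound of Lemma 1 over $|v|\le1/R$ yields

$$\int_{\langle\xi\rangle>R}|\hat u|^2\le C/R,\qquad R>0. \tag{3.4}$$

**LEMMA 2.** *The measure $\kappa=|K|$ is carried by the regular points, and $\mathfrak m_t^v\to|v\cdot\nu|\kappa$ vaguely for every $v\in\mathbb R^d$.*

The first assertion needs proof only for convex $\Omega$ and $d\ge2$, and we may take the pair to be local. Let $v_0$ be the center of $V$. For fixed $\vartheta>0$, let $\Sigma$ be the compact set of points of $\partial\Omega\cap\operatorname{supp}w$ having two supporting inner unit normals at distance at least $\vartheta$. Since $v\cdot K\ge0$ for $v\in V$, it is enough to prove that $v\cdot K(\Sigma)=0$ for these $v$. We use the rescalings

$$w_r(x)=r^{(d-1)/2-s}w(rx),\qquad\mu_r(x)=r^{(d-1)/2+s}\mu(rx),\qquad r\downarrow0.$$

Then $\mu_r=(r^2-\Delta)^sw_r+G_r$, where $G$ is rescaled like $\mu$. Also $\|\mu_r\|_{-s}\le C$ by (3.4).

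*Step 1: tangential frequencies are negligible.* Take a smooth $\eta\ge0$ supported in $V$ with $\eta(v_0)>0$, and put

$$\Gamma(\xi)=\int_0^\infty\operatorname{Re}\hat\eta(t\xi)\,dt=\frac\pi{|\xi|}\int_{\xi^\perp}\eta.$$

This function is nonnegative, smooth off the origin, and positive on $v_0^\perp\setminus\{0\}$. Write (3.3) at $tv$ and integrate against $\Delta\eta(v)$. The linear term drops out. Using the boundedness of $\|\delta_{tv}u\|$ for large $t$, we get

$$\int|\xi|^2\operatorname{Re}\hat\eta(t\xi)\,|\hat u|^2\,d\xi=O\{\min(t^{-1/2},t^{-2})\}.$$

Now integrate over $t>\epsilon$. The integral $\int_\epsilon^\infty\operatorname{Re}\hat\eta(t\xi)\,dt$ is $\Gamma(\xi)+O(\epsilon)$ for $|\xi|\le1/\epsilon$, and $O(\epsilon^{-1}|\xi|^{-2})$ otherwise. By (3.4) both errors contribute $O(1)$. Hence $\int|\xi|^2\Gamma|\hat u|^2<\infty$.

Let $q$ be the Schwartz function $\Gamma(\xi)\exp(-|\xi|^2-|\xi|^{-2})$. Then

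$$\|q(D)\mu_r\|^2\le C\int r^{-1}q(r\xi)^2(r\langle\xi\rangle)^{2s}|\hat u|^2\,d\xi+Cr\|G\|_{1-s}^2\ \longrightarrow\ 0, \tag{3.5}$$

because the integrand tends to zero and is dominated by $C|\xi|^2\Gamma|\hat u|^2$.

*Step 2: $\mu_r$ is weakly small near $\Sigma/r$.* Choose $\zeta_r$ with uniformly bounded derivatives, equal to 1 on $\Sigma/r$ and supported within distance 1 of it. We claim that

$$\|\zeta_r\mu_r\|_{-s-1}\to0. \tag{3.6}$$

Let $\{x_j\}$ be a maximal 1-separated subset of $\Sigma/r$, and let $\chi_0\in C_c^\infty$ equal 1 on $B(0,3)$. Put $\epsilon_r=r+\|q(D)\mu_r\|^2$ and

$$X_j=\|\chi_0(\cdot-x_j)\mu_r\|^2_{-s-1},\qquad X_j'=\|\langle\cdot-x_j\rangle^{-d}P^{-1/2}\mu_r\|^2+\epsilon_r^{-1}\|\langle\cdot-x_j\rangle^{-d}q(D)\mu_r\|^2.$$

Then $\|\zeta_r\mu_r\|^2_{-s-1}\le C\sum X_j$ and $\sum X_j'\le C$. If (3.6) fails, then along a sequence of $r$ there is a $j$ with $X_j>0$ and $X_j'\le CX_j$. A subsequence of $X_j^{-1/2}\mu_r(\cdot+x_j)$ converges to a tempered distribution $\mu_\infty$ with $q(D)\mu_\infty=0$. By Rellich's theorem $\|\chi_0\mu_\infty\|_{-s-1}=1$.

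By convexity, $\mu_\infty$ is supported in both half-spaces $\{x\cdot n_i\ge0\}$ for two distinct unit vectors $n_1,n_2$. These satisfy $n_i\cdot v\ge0$ on $V$. So $n_i\cdot v_0>0$, and they are linearly independent.

A line parallel to $n_1$ that misses the origin meets $v_0^\perp\setminus\{0\}$, and $\hat\mu_\infty$ vanishes near the point of intersection. Test $\hat\mu_\infty$ against a function of the transverse variables supported close to this line. The result is the transform of a tempered distribution on a half-line. It vanishes on an interval, and hence identically. Thus $\operatorname{supp}\hat\mu_\infty\subset\mathbb Rn_1$, and likewise $\operatorname{supp}\hat\mu_\infty\subset\mathbb Rn_2$. So $\mu_\infty$ is a polynomial vanishing on a half-space. This contradiction proves (3.6).

*Step 3: conclusion.* Write $w_r=w'+w''$ with $w''=\beta(D)w_r$, and fix an integer $N\ge s+1$. By (3.4), $\|w'\|_{s+1/4}$ and $\|\nabla^Nw''\|$ are bounded. So is the $H^{1-s}$ norm of

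$$\mu_r-Pw'=\beta(D)\mu_r+\{(r^2-\Delta)^s-P\}w'+\{1-\beta(D)\}G_r.$$

Each $B(x_j,3)$ contains a ball of fixed radius inside $\Omega/r$, and on that ball $w''=-w'$. Poincaré's inequality, summed over $j$, gives $\|\zeta_rw''\|_N\le C$. Consequently $W=\zeta_rw_r$ and $M=\zeta_r\mu_r$ form a local pair for $\Omega/r$, with

$$\|W\|_{s+1/4}+\|M-PW\|_{1-s}\le C.$$

By scaling and (3.3), for $v\in V$,

$$v\cdot K(\Sigma)\le\int\zeta_r(x/r)^2\,v\cdot K(dx)=\lim_{t\downarrow0}t^{-1}\|\delta_{tv}W\|_s^2=2\langle M-PW,v\cdot\nabla W\rangle.$$

Replacing $\nabla W$ by $\nabla\beta(D/R)W$ costs $O(R^{-1/4})$. Also $\langle PW,v\cdot\nabla\beta(D/R)W\rangle=0$ by antisymmetry. The right side is therefore at most $CR^{-1/4}+C_R\|M\|_{-s-1}$. Letting $r\to0$ and then $R\to\infty$ proves the first assertion.

For the second, note that $v\cdot K\ge0$ near a regular point $x$ whenever $v\cdot\nu(x)>0$. Using countably many vectors and neighborhoods, we find $K=\nu\kappa$. Locally any $v$ is a difference of inward vectors, so each limit point of $\mathfrak m_t^v$ is at most $C\kappa$. By Lemma 1 it equals $|v\cdot\nu|\kappa$ near every regular point with $v\cdot\nu\ne0$, since $\mathfrak m_t^{-v}$ is a translate of $\mathfrak m_t^v$ by $tv$. This proves convergence when $\kappa\{v\cdot\nu=0\}=0$, which by Fubini's theorem holds for almost every $v$. The bound $\|\delta_{tv}u-\delta_{tv'}u\|^2\le Ct|v-v'|$ extends it to all $v$. Lemma 2 is proved.

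We now derive Proposition 1. From here on $\mu=Lf^*$. Minimality means that $J(f^*,g)=0$ whenever $g\in\mathcal H$ vanishes on $\Omega$. Hence $\mu$ is supported in $\bar\Omega$, and

$$J(f^*,g)=\langle\mu,\chi g\rangle,\qquad g\in\mathcal H.$$

By (3.1), $\Lambda f^*\in H^j$ implies $\mu-P(\chi f^*)\in H^{j+1-s}$. Proceeding in steps of length at most one, we see that $f^*\in H^{s+j}_{\rm loc}$ implies $\mu\in H^{j-s}$ and $\Lambda f^*\in H^j$.

Assume $(A_k)$. Let $F\in H^{s+k+1}$ be a compactly supported extension of $f$, and put $w=\chi f^*-F$ and $u=P^{1/2}w$. Then $w$ vanishes on $\Omega$, $u\in H^k$, and $\mu-Pw\in H^{k+1-s}$. For each test function $\zeta$,

$$P^{1/2}(\zeta f^*)\equiv P^{1/2}(\zeta w)\equiv P^{-1/2}(\zeta\mu)\equiv\zeta u\pmod{H^{k+1}}. \tag{3.7}$$

For $|\alpha|=k$, $(\partial^\alpha w,\partial^\alpha\mu)$ is a pair. Let $\kappa^\alpha$ be its measure, and set $\kappa_k=\sum_{|\alpha|=k}(k!/\alpha!)\kappa^\alpha$. By (3.7),

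$$\|\delta_{tv}(\zeta f^*)\|_{s+k}=\Big\{\sum_{|\alpha|=k}\frac{k!}{\alpha!}\|\zeta\,\delta_{tv}\partial^\alpha u\|^2\Big\}^{1/2}+O(t).$$

Proposition 1 now follows from Lemmas 1 and 2. From (3.4) we also obtain

$$\int_{\langle\xi\rangle>R}|\widehat{\zeta u}|^2\le CR^{-2k-1},\qquad R>0. \tag{3.8}$$

**LEMMA 3.** *Assume $(A_k)$. Let $\zeta_i$ be finitely many real test functions, and let $u_i-\zeta_iu\in H^{k+1}$. Let the symbols $m_{i,h}$ converge to continuous $m_i$ as $h\to0$, locally uniformly off the origin. Suppose that $|m_{i,h}(\xi)|\le C\min\{1,(h+|\xi|)^a\}$ for some $a>k+\frac12$. Then*

$$h^{-2k-1}\Big\|\sum_im_{i,h}(hD)u_i\Big\|^2\longrightarrow\int\kappa_k(dx)\,\frac1{2\pi}\int_{-\infty}^\infty\Big|\sum_i\zeta_i(x)\,m_i(t\nu(x))\Big|^2\frac{dt}{t^{2k+2}}.$$

We may take $a\le k+1$. Replacing $u_i$ by $\zeta_iu$ then changes the norm by $O(h^a)$. By (3.8), the frequencies with $|h\xi|\notin[\epsilon,1/\epsilon]$ contribute $O\{(\epsilon+h)^{2a-2k-1}+\epsilon^{2k+1}\}$ to the left side, and the right side obeys a similar bound. By uniform approximation it thus suffices to show, for $q\in C_c^\infty(\mathbb R^d\setminus\{0\})$, that

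$$h^{-2k-1}\langle q(hD)(\zeta_1u),\zeta_2u\rangle\longrightarrow\int\zeta_1\zeta_2\,d\kappa_k\,\frac1{2\pi}\int q(t\nu)\frac{dt}{t^{2k+2}}. \tag{3.9}$$

The symbols $h^{-2k-3/2}q(h\xi)$ form a bounded family of order $2k+\frac32$. So $[q(hD),\zeta_1]$ has norm $O(h^{2k+3/2})$ from $H^{k+1/4}$ to $H^{-k-1/4}$. Since $u\in H^{k+1/4}$, the left side of (3.9) equals $h^{-2k-1}\langle q(hD)u,\zeta_1\zeta_2u\rangle+o(1)$. By polarization we may take $\zeta_1=\zeta_2$, and then only the even part of $q$ matters.

For the symbol $2|\xi|^{2k}(1-\cos v\cdot\xi)$, relation (3.9) is (1.4), because $\int(1-\cos yt)\,t^{-2}dt=\pi|y|$. Moreover, its left side is at most $C|v|$. An even $q$ can be written as $|\xi|^{2k}\int\rho(v)(1-\cos v\cdot\xi)\,dv$ with $\rho$ a Schwartz function. Dominated convergence proves (3.9) and the lemma.

## 4. Filters on the half-line

Here $k<s-\frac12$ and $\gamma=\pi/(2s)$. We factor $1+|t|^{2s}$ by means of

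$$A(z)=\exp\Big\{\frac z\pi\int_0^\infty\frac{\log(1+t^{2s})}{z^2+t^2}\,dt\Big\},\qquad\operatorname{Re}z>0.$$

The function $\log|A|$ is the Poisson integral of $\frac12\log(1+|t|^{2s})$. Hence $A(it)A(-it)=|A(it)|^2=1+|t|^{2s}$, and $A(z)/(1+z)^s$ is bounded together with its reciprocal.

Since $2s>k+1$, the derivative of order $k+1$ of $\log(1+|t|^{2s})$ is locally Hölder continuous. By Privalov's theorem on Cauchy integrals, $A$ is $C^{k+1}$ up to the imaginary axis. Expand $(z^2+t^2)^{-1}$ for small real $z$, and use

$$\int_0^\infty t^{-j-1}\log(1+t^{2s})\,dt=\frac\pi{j\sin j\gamma},\qquad0<j<2s.$$

This identifies the Taylor coefficients. We find $A(z)=B(z)+O(|z|^{k+1})$ as $z\to0$ in the closed half-plane, where

$$B(z)=\exp\Big\{\sum_{j=0}^k\frac{(-1)^jz^{2j+1}}{(2j+1)\sin(2j+1)\gamma}\Big\}=\sum_{j\ge0}a_jz^j.$$

Note that $B(z)B(-z)=1$. Put $T(z)=\sum_{j\le k}a_jz^j$.

**LEMMA 4.** *With $C_{s,k}$ as in* (1.5),

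$$\frac1{2\pi}\int_{-\infty}^\infty\frac{|t|^{2s-2k-2}\,|T(it)|^2}{1+|t|^{2s}}\,dt=C_{s,k}.$$

The logarithm of $B(e^{i\gamma}z)/B(e^{-i\gamma}z)$ is $2i\arctan z+O(z^{2k+3})$. Therefore $(1-iz)B(e^{i\gamma}z)=(1+iz)B(e^{-i\gamma}z)+O(z^{2k+3})$, which gives

$$a_{j+1}\sin(j+1)\gamma=a_j\cos j\gamma,\qquad0\le j\le2k. \tag{4.1}$$

For integer $s$ this is the classical recursion for Butterworth polynomials.

Call the integral $I$, and let $N=2k+1$. For $0<j<2s$,

$$\frac1{2\pi}\int\frac{|t|^{2s-1-j}}{1+|t|^{2s}}\,dt=\frac1{2s\sin j\gamma}.$$

It follows that $(-1)^k2sI$ is the coefficient of $z^{2k}$ in $T(z)T(-z)B'(z)/B(z)$. With $R=B-T$,

$$T(z)T(-z)=1-R(z)B(-z)-R(-z)B(z)+O(z^{2k+2}).$$

As $B'/B$ is even, the required coefficient equals that of $z^{2k}$ in $B'/B+2R\,(1/B)'$. This is

$$\sum_{l+j=N}(-1)^ja_la_j\,(l+2j\,1_{\{l>k\}})=N\sum_{j=0}^k(-1)^ja_ja_{N-j}.$$

Put $E_j=a_ja_{N-j}\cos j\gamma\,\sin(N-j)\gamma$ and $E_{-1}=0$. The addition formula and (4.1) give $a_ja_{N-j}\sin N\gamma=E_j+E_{j-1}$. The sum telescopes, so $2sI=NE_k/\sin N\gamma$. Finally (4.1) gives $E_k=(a_k\cos k\gamma)^2=\prod_{j=1}^k\cot^2j\gamma$, which proves the lemma.

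**LEMMA 5.** *For each $\epsilon>0$ there are real $\varphi\in C_c^\infty(0,\infty)$ and $\psi\in C_c^\infty(-\infty,0)$, whose transforms are $1+O(t^{k+1})$ at the origin, such that*

$$\int(1+|t|^{2s})\Big|\frac{\hat\psi}{1+|t|^{2s}}-\hat\varphi\Big|^2\frac{dt}{t^{2k+2}}\le\epsilon^2,\qquad\Big|\frac1{2\pi}\int|t|^{2s-2k-2}|\hat\varphi|^2\,dt-C_{s,k}\Big|\le\epsilon.$$

Start with any $\varphi$ having the required support and moments, and let a tilde denote the Laplace transform. The function $(A\tilde\varphi-T)/z^{k+1}$ is analytic and $O\{(1+|z|)^{-1}\}$ in $\operatorname{Re}z>0$, so it lies in the Hardy space.

Adding $\phi^{(k+1)}$ to $\varphi$, with $\phi\in C_c^\infty(0,\infty)$, preserves the moments and adds $A\tilde\phi$ to this function. The test functions on $(0,\infty)$ are dense among the elements of $H^s(\mathbb R)$ supported in $[0,\infty)$. Hence the functions $(1+z)^s\tilde\phi$ are dense in the Hardy space, and so are the functions $A\tilde\phi$. We can therefore make $A(it)\hat\varphi(t)-T(it)$ arbitrarily small in $L^2(t^{-2k-2}dt)$. Taking the real part of $\varphi$ does not increase the error.

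In the left half-plane, $1/A(-z)=T(z)+O(|z|^{k+1})$ near the origin. The same argument, with $H^{-s}$ in place of $H^s$, makes $\hat\psi(t)/A(-it)-T(it)$ arbitrarily small.

The first integral in the lemma is the squared norm of the difference of these two errors. The second inequality follows from Lemma 4, because $|t|^s|\hat\varphi-T/A|\le|A\hat\varphi-T|$. This proves Lemma 5.

## 5. The variance and the bias

We now derive Theorems 1–3. On $\mathcal H$ put

$$[g,g']=\lambda^{-1}\int_\Omega p\,gg'+J(g,g'),\qquad\|g\|_*^2=[g,g].$$

Define $[g,g']_n$ in the same way, with $n^{-1}\sum g(t_i)g'(t_i)$ in place of the integral.

**LEMMA 6.** *There are $\eta_n\to0$ such that $|[g,g']_n-[g,g']|\le\eta_n\|g\|_*\|g'\|_*$ for all $g,g'\in\mathcal H$.*

By symmetry we may take $g'=g$. Let $\bar g$ be Stein's extension of $g|_\Omega$. This extension is bounded on both $L^2$ and $H^s$, so (3.1) gives $\|\bar g\|^2+\lambda\|\bar g\|_s^2\le C\lambda\|g\|_*^2$.

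Tile $\mathbb R^d$ by cubes $Q$ of side $h$, and divide each into $N^d$ equal cubes. On a unit cube, $H^s$ embeds in a Hölder space of some exponent $\alpha>0$. Approximate $\bar g^2$ by a constant on each small cube and use (1.3). The difference between the sum and the integral over $Q$ is then at most

$$C\{N^{-\alpha}+N^do(1)\}\,h^d\,\|\bar g(h\,\cdot)\|^2_{H^s(Q/h)}.$$

The sum of $h^d\|\bar g(h\,\cdot)\|^2_{H^s(Q/h)}$ over $Q$ is at most $C(\|\bar g\|^2+\lambda\|\bar g\|_s^2)$. Letting $N\to\infty$ slowly proves the lemma. In particular, $g_n$ is unique for large $n$.

*The variance.* Give $\mathcal H$ the inner product $\lambda[\cdot,\cdot]$. Let $S$ and $S_n$ be the operators representing $\int pgg'$ and its empirical version, so that $\|S_n-S\|\le\eta_n$. With $Q_n=(I+S_n-S)^{-1}$, the covariance operator of $g_n$ is $\sigma^2n^{-1}Q_nS_nQ_n$. Hence

$$\int_\Omega p\operatorname{Var}g_n=\sigma^2n^{-1}\{\operatorname{tr}S^2+O(\eta_n)\operatorname{tr}S\}.$$

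The nonzero eigenvalues of $S$ are $(1+\lambda\tau_j)^{-1}$, where the $\tau_j$ are the eigenvalues of the form $g\mapsto J(g^*)$ in $L^2(\Omega,p)$. Weyl's law (Widom, 1963; Birman and Solomyak, 1977) states that

$$\#\{j:\tau_j\le R\}\sim(2\pi)^{-d}\operatorname{vol}\{(x,\xi)\in\Omega\times\mathbb R^d:|\xi|^{2s}\le Rp(x)\},\qquad R\to\infty.$$

Thus $\operatorname{tr}S=O(h^{-d})$ and $\operatorname{tr}S^2\sim V_sh^{-d}$, which is Theorem 1.

*The bias.* The function $e=f^*-Eg_n$ equals $-b$ on $\Omega$ and satisfies $[e,g]_n=\langle\mu,\chi g\rangle$ for all $g\in\mathcal H$. By Lemma 6, any $\tilde e\in\mathcal H$ satisfies

$$\lambda^{-1/2}\|e-\tilde e\|_\Omega\le C\{Z(\tilde e)+\eta_n\|\tilde e\|_*\},\qquad Z(\tilde e)=\sup_{\|g\|_*\le1}|\langle\mu,\chi g\rangle-[\tilde e,g]|. \tag{5.1}$$

To prove Theorem 2 we construct an $\tilde e$ with small residual $Z$. By linearity it suffices to treat weights of the form $\omega^2$.

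Fix $\epsilon$, and take $\varphi,\psi$ from Lemma 5. Let $\rho\in C_c^\infty(\mathbb R^{d-1})$ be real and radial, with $\hat\rho=1+O(|\xi|^{k+1})$. For a unit vector $v$ put

$$\varphi^v(x)=\varphi(x\cdot v)\,\rho\{x-(x\cdot v)v\},$$

and define $\psi^v$ similarly. The factor $\rho$ is omitted if $d=1$.

Call two real kernels $\varphi',\psi'\in C_c^\infty(\mathbb R^d)$ *suitable on* $U$ if their transforms are $1+O(|\xi|^{k+1})$ and both $\operatorname{supp}\varphi'$ and $-\operatorname{supp}\psi'$ are inward on $U$. Kernels with these moments exist with support in any given ball. So we can cover $\bar\Omega$ by finitely many open sets and fix suitable default kernels on each.

For small $r$, take a finite smooth partition of unity $\zeta_i\ge0$ near $\bar\Omega$. Its supports are to meet $\bar\Omega$, have diameter at most $r$, and have overlap bounded independently of $r$. Choose points $x_i$ and kernels $\varphi_i,\psi_i$ as follows.

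- If possible, take a regular point $x_i\in\operatorname{supp}\zeta_i$ such that $\varphi^{\nu(x_i)},\psi^{\nu(x_i)}$ are suitable on a neighborhood of $\operatorname{supp}\zeta_i$, and use these kernels.
- Otherwise use default kernels and any $x_i\in\bar\Omega\cap\operatorname{supp}\zeta_i$.

Each fixed regular point belongs only to supports of the first kind once $r$ is small.

Put $\theta=p^{-1/(2s)}$, $\theta_i=\theta(x_i)$ and $h_i=\theta_ih$, so that $h_i^{2s}=\lambda/p(x_i)$. Let $w_i=\zeta_iw$ and $\mu_i=\zeta_i\mu$, and set

$$\Phi_i=\hat\varphi_i(h_iD),\qquad\Psi_i=\hat\psi_i(h_iD),\qquad R_i=(1+h_i^{2s}P)^{-1}.$$

For small $h$, suitability has two consequences: $\Phi_i\mu_i$ is supported in $\Omega$, and $\Psi_iw_i$ vanishes on $\Omega$. Define

$$\mu^h=\sum\Phi_i\mu_i,\qquad e_0=\sum(1-R_i\Psi_i)w_i,$$

$$e_1=\sum h_i^{2s}R_i\Psi_iPw_i,\qquad e_2=\sum h_i^{2s}\Phi_i\mu_i.$$

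Since $e_0-e_1=\sum(w_i-\Psi_iw_i)$, we have $e_0=e_1$ on $\Omega$.

Take $\tilde e=\chi e_0$. By (3.1),

$$J(\tilde e,g)=\langle e_0,\chi Lg\rangle=\langle Pe_0,\chi g\rangle+O(\|e_0\|_{s-1}\|g\|_*).$$

Adding and subtracting $\int_\Omega\mu^hg$, we get

$$Z(\tilde e)\le C\big\{\|\mu-\mu^h-Pe_0\|_{-s}+\lambda^{-1/2}\|e_1-e_2\|+\lambda^{-1/2}\|pe_2-\lambda\mu^h\|_\Omega+\|e_0\|_{s-1}\big\}, \tag{5.2}$$

with $C$ independent of $\epsilon$ and $r$. The symbol of $1-R_i\Psi_i$ is bounded and is $O\{(h\langle\xi\rangle)^{k+1}\}$. For fixed $\epsilon$ and $r$, the last term is therefore $O(h^{k+1})$.

For the other terms we apply Lemma 3 to $P^{1/2}w_i$ and $P^{-1/2}\mu_i$, as (3.7) allows. The operators involved are

$$1-\Phi_i,\qquad1-R_i\Psi_i,\qquad h_i^sP^{1/2}\Phi_i,\qquad h_i^sP^{1/2}R_i\Psi_i.$$

They satisfy its hypothesis with $a=\min(k+1,s)$. In particular $\|\tilde e\|_*=O(h^{k+1/2})$.

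Let $Y_i=\hat\psi_i/(1+|\xi|^{2s})-\hat\varphi_i$. For the first two terms of (5.2), the sums appearing in the limit of Lemma 3 are, respectively,

$$\sum_i\zeta_i(x)\,Y_i(\theta_it\nu(x)),\qquad\sum_i\zeta_i(x)\,\theta_i^s|\theta_it|^s\,Y_i(\theta_it\nu(x)).$$

Now let $r\to0$. If $x$ is regular, then uniformly over the $i$ with $\zeta_i(x)\ne0$ we have $\nu(x_i)\to\nu(x)$. Hence $\hat\varphi_i(\theta_it\nu(x))\to\hat\varphi(\theta(x)t)$, and likewise for $\psi$. The kernels range over a compact family, $\sum\zeta_i=1$, and $\kappa_k$ is carried by the regular points. So dominated convergence applies. Write $\operatorname{Lim}$ for the limit as $n\to\infty$ followed by $r\to0$. Lemma 5 gives

$$\operatorname{Lim}\,h^{-2k-1}\{\|\mu-\mu^h-Pe_0\|_{-s}^2+\lambda^{-1}\|e_1-e_2\|^2\}\le C\epsilon^2. \tag{5.3}$$

The same computation gives

$$\operatorname{Lim}\,\lambda^{-1}h^{-2k-1}\Big\|\sum\omega(x_i)h_i^{2s}\Phi_i\mu_i\Big\|^2=\int\omega^2\theta^{2s+2k+1}d\kappa_k\cdot\frac1{2\pi}\int|t|^{2s-2k-2}|\hat\varphi|^2dt. \tag{5.4}$$

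It remains to compare $p$ and $\omega$ with their values at the $x_i$. For small $h$, the supports of the $\Phi_i\mu_i$ have bounded overlap and lie within $2r$ of $x_i$. Thus for any continuous $q$ on $\bar\Omega$,

$$\Big\|\sum\{q-q(x_i)\}h_i^{2s}\Phi_i\mu_i\Big\|_\Omega^2\le C\sup_{|x-x'|\le2r}|q(x)-q(x')|^2\sum\|h_i^{2s}\Phi_i\mu_i\|^2. \tag{5.5}$$

By Lemma 3, the last sum divided by $\lambda h^{2k+1}$ has a limit at most $C_\epsilon\int\sum\zeta_i^2\,d\kappa_k$, which is bounded in $r$. The left side of (5.5) is therefore $o(\lambda h^{2k+1})$ in the double limit. With $q=p$ this disposes of the third term of (5.2). With $q=\omega$ it lets us replace the sum in (5.4) by $\omega e_2$.

By (5.1)–(5.3), the upper double limit of $(\lambda h^{2k+1})^{-1/2}\|e-e_2\|_\Omega$ is at most $C\epsilon$. The last factor in (5.4) is within $\epsilon$ of $C_{s,k}$. Since $e$ depends on neither $r$ nor $\epsilon$, we conclude that

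$$\lambda^{-1}h^{-2k-1}\int_\Omega\omega^2b^2\ \longrightarrow\ C_{s,k}\int\omega^2\theta^{2s+2k+1}\,d\kappa_k.$$

This is Theorem 2.

*The case $k=s-\frac12$.* Now $h^{2k+1}=\lambda$. Make the same construction with default kernels only, and keep $r$ fixed at first. Lemma 3 still applies to $1-\Phi_i$ and $1-R_i\Psi_i$. It also applies to $h^sP^{1/2}(R_i\Psi_i-\Phi_i)$ and $h^sP^{1/2}\{\Phi_i-\beta(hD)\}$. Since $Pw_i-\mu_i\in H^{1/2}$, we obtain

$$\|e_0\|_s+\|\mu-\mu^h-Pe_0\|_{-s}=O(\lambda^{1/2}),\qquad\|e_1-e_2\|=O(\lambda),\qquad\|\Phi_i\mu_i-\beta(hD)\mu_i\|=O(1).$$

For a real test function $\zeta$, apply Lemma 3 to $P^{-1/2}(\zeta\mu)$ with the symbol $(h^2+|\xi|^2)^{s/2}\{\beta(\xi/2)^2-\beta(\xi)^2\}^{1/2}$. It gives

$$\|\beta(hD/2)(\zeta\mu)\|^2-\|\beta(hD)(\zeta\mu)\|^2\longrightarrow\frac{\log2}\pi\int\zeta^2d\kappa_k.$$

Summing over dyadic scales, we find

$$\frac{\|\beta(hD)(\zeta\mu)\|^2}{\log(1/\lambda)}\longrightarrow\frac1{2\pi s}\int\zeta^2d\kappa_k. \tag{5.6}$$

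With $\zeta=\zeta_i$, this shows that $\|\tilde e\|_*^2=O\{\lambda\log(1/\lambda)\}$. It also shows that the left side of (5.5) is $o\{\lambda^2\log(1/\lambda)\}$ in the double limit. By (5.1) and (5.2), so is $\|e-e_2\|_\Omega^2$. Theorem 3(i) follows from (5.6) with $\zeta=\sum\omega(x_i)p(x_i)^{-1}\zeta_i$, which tends uniformly to $\omega/p$ on $\partial\Omega$ as $r\to0$.

*The case $f^*\in H^{2s}_{\rm loc}$.* Here $\mu\in L^2$. Take $\tilde e=\lambda g$ with $g\in C_c^\infty(\Omega)$. Then $\|\tilde e\|_*=O(\lambda^{1/2})$ and $Z(\tilde e)\le C\lambda^{1/2}\|\mu-pg\|_\Omega+O(\lambda)$. By (5.1),

$$\limsup\|e/\lambda-g\|_\Omega\le C\|\mu-pg\|_\Omega.$$

Letting $g\to\mu/p$ in $L^2(\Omega)$ proves Theorem 3(ii).

## REFERENCES

BIRMAN, M. SH. and SOLOMYAK, M. Z. (1977). Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols. *Vestnik Leningrad. Univ.* No. 13, 13–21.

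BORTHAGARAY, J. P. and NOCHETTO, R. H. (2023). Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. *J. Funct. Anal.* **284** 109829.

COX, D. D. (1984). Multivariate smoothing spline functions. *SIAM J. Numer. Anal.* **21** 789–813.

DUCHON, J. (1977). Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables. Lecture Notes in Math.* **571** 85–100.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2006). Equivalent kernels for smoothing splines. *J. Integral Equations Appl.* **18** 197–225.

ESKIN, G. I. (1981). *Boundary Value Problems for Elliptic Pseudodifferential Equations.* Amer. Math. Soc., Providence.

GÉRARD, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations* **16** 1761–1794.

JOHNSON, M. J. (2004). The $L_p$-approximation order of surface spline interpolation for $1\le p\le2$. *Constr. Approx.* **20** 303–324.

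KALYABIN, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional. Anal. i Prilozhen.* **38** (3) 29–38.

KARVONEN, T., SANTIN, G. and WENZEL, T. (2025). General superconvergence for kernel-based approximation. arXiv:2505.11435.

LI, Y., ZHANG, H. and LIN, Q. (2023). On the saturation effect of kernel ridge regression. *Internat. Conf. on Learning Representations.* arXiv:2405.09362.

LÖHNDORF, M. and MELENK, J. M. (2017). On thin plate spline interpolation. arXiv:1705.05178.

MESSER, K. and GOLDSTEIN, L. (1993). A new class of kernels for nonparametric curve estimation. *Ann. Statist.* **21** 179–195.

NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

RAMM, A. G. and SHIFRIN, E. I. (1995). Asymptotics of the solutions to singularly perturbed multidimensional integral equations. *J. Math. Anal. Appl.* **190** 667–677.

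RICE, J. and ROSENBLATT, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

ROS-OTON, X. and SERRA, J. (2014). The Pohozaev identity for the fractional Laplacian. *Arch. Ration. Mech. Anal.* **213** 587–628.

SANZ-ALONSO, D. (2026). Non-asymptotic analysis of Matérn regression: the roles of target and kernel lengthscales. arXiv:2608.22553.

SAVARÉ, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.* **152** 176–201.

UTRERAS, F. I. (1988a). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* **52** 1–27.

UTRERAS, F. I. (1988b). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.

WIDOM, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* **109** 278–295.
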